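# Optimal Pricing of Cloud Services without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with isoelastic demand signs a service contract knowing only a private forecast of her value. Bergemann and Wang (2025) find the optimal mechanism when forecasts are ordered by stochastic dominance and the dynamic virtual value is monotone. We replace both conditions by a smoothness and nondegeneracy condition, and characterize the optimal mechanism for every prior over forecasts. The derivative in the virtual value becomes a jump-diffusion operator, which solves a convex program. When the value is the forecast times an independent shock, we also determine the form of the contract. If the log shock has a log-concave density, minimum spends with convex usage charges are optimal for every prior. If the prior has a positive continuous density, linear two-part tariffs are optimal exactly when its generalized failure rate is nondecreasing above the monopoly price. When such a prior violates this condition, and the shock has a positive continuous density on $(0,\infty)$, no allocation that is nondecreasing in the forecast is optimal.

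**Keywords:** Sequential Screening, Global Incentive Constraints, Ironing, Nonlinear Pricing, Committed Spend

**JEL Classification:** D42, D82, D86.

## 1 Introduction

### 1.1 Motivation

Cloud customers choose a contract when all they have is a forecast of their needs. A provider can therefore screen them twice, by the contract they select and by how much they later use. Bergemann and Wang (2025) solve this problem for isoelastic demand and constant marginal cost. Their main theorem says that the seller should maximize dynamic virtual surplus point by point. It requires forecasts ordered by first-order stochastic dominance, and a virtual value that increases in both the forecast and the realized value. In their leading case the value is the forecast times an independent shock, and the solution is a menu of fixed fees and constant unit prices.

The second requirement, regularity, restricts the customer population. It can fail as soon as there is one cluster of small customers and another of large ones. In static pricing the remedy is to iron. Here, however, a contract is a whole usage schedule. Schedules need not be ordered, and incentive constraints between distant forecasts can bind.

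Our first result, Theorem 1, removes regularity and stochastic dominance. It assumes only that expected payoffs vary smoothly with the forecast, and that some contract has an expected payoff with positive slope. For every prior, the optimal allocation exists, is unique, and is given by the formula of Bergemann and Wang with a new virtual value. Their virtual value applies a first derivative to the conditional distribution of values. Ours applies an operator with a first derivative, a second derivative and jumps. The operator solves a convex program, for which we do not have a closed form in general.

Our second set of results concerns multiplicative values and is explicit.

1. If the log shock has a log-concave density, then for every prior the seller offers minimum spends with *convex* usage charges. Among positive continuously differentiable densities, log-concavity is also necessary for this conclusion (Theorem 3).
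2. For priors with a positive continuous density, we give a necessary and sufficient condition for linear two-part tariffs to be optimal. It does not depend on the shock (Theorem 2).
3. If such a prior violates the condition and the shock has a positive continuous density on $(0,\infty)$, the optimal allocation is not monotone in the forecast. No form of ironing that restores this monotonicity can then be optimal (Theorem 4).

With lognormal shocks, almost every nonlinear contract that supplies any service has a hard cap or a zero marginal price on the first unit. Caps and allowances can thus arise from screening alone.

### 1.2 Related Literature

Sequential screening goes back to Courty and Li (2000). The first-order approach used by Bergemann and Wang is developed in general by Pavan, Segal and Toikka (2014). Battaglini and Lamba (2019) show with finitely many types that it often fails, and propose monotone contracts as an approximation. For unit demand, Krähmer and Strausz (2017) solve some irregular classes through an equivalent static problem. Li and Shi (2025) characterize stochastic contracts with finitely many forecasts, mainly three, under a strengthened dominance order. Yang (2026) gives a condition, independent of the prior, under which a nonrefundable posted price is optimal. Theorem 3 shares his aim of finding a contract form that is optimal for all priors. Grubb (2009) explains allowances and overage charges by overconfidence, whereas our buyer has correct beliefs.

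The proof of Theorem 1 builds on the duality approach of Rochet and Choné (1998), Daskalakis, Deckelbaum and Tzamos (2017) and, recently, Zhong (2026). Deriving virtual values from flows of multipliers is due to Cai, Devanur and Weinberg (2016). Mirrokni et al. (2019) obtain virtual values from duality in dynamic auctions, and Carroll (2017) reads multipliers as the rates of a Markov chain. The form of our operator is that of Courrège (1965). The price adjustment in Step 1 of the proof is a known device; see Madarász and Prat (2017).

## 2 Model

In period 0 the buyer privately observes a type $\theta\in\Theta=[\underline\theta,\overline\theta]$. Its prior $F$ may be any Borel probability measure. In period 1 she privately observes a value $v\ge0$ drawn from $G(\cdot\mid\theta)$. If she receives $q\geq 0$ and pays $t$ in total, her payoff is $vq^\alpha-t$ and the seller's is $t-cq$, where $\alpha\in(0,1)$ and $c>0$. Put
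$$x=q^\alpha,\qquad p=\frac1\alpha,\qquad r=\frac1{1-\alpha}.$$
The buyer's payoff is then $vx-t$, and the cost is $cx^p$. We take $G$ to be Borel in $\theta$, with $\sup_\theta E[v^r\mid\theta]<\infty$. For a nondecreasing schedule $x(\cdot)\ge0$, define
$$S(\theta,x)=E[vx(v)-cx(v)^p\mid\theta],\qquad W_x(\theta)=\int_0^\infty x(v)\big(1-G(v\mid\theta)\big)\,dv .$$
These are expected surplus and, up to a constant, the buyer's expected payoff. Let $\mathcal X$ be the cone of $C^\infty$ nondecreasing functions $x:[0,\infty)\to[0,\infty)$ that are constant for large $v$.

**Assumption 1 (Smooth, Nondegenerate Forecasts).** *$W_x\in C^2(\Theta)$ for every $x\in\mathcal X$, and $W_{x_0}'>0$ on $\Theta$ for some $x_0\in\mathcal X$.*

This asks for one more derivative than Bergemann and Wang use, and places no restriction on $F$. The second part holds with $x_0=1$ if $E[v\mid\theta]$ has positive slope.

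Values are *multiplicative* if $v=\theta z$, where $\underline\theta>0$ and $z>0$ is independent of $\theta$. Assumption 1 then holds for every shock distribution with $E[z^r]<\infty$, because $W_x'=E[zx(\theta z)]$ and $W_x''=E[z^2x'(\theta z)]$.

A *contract* is a nonempty set $A$ of offers $(x,t)$, with indirect utility $U(v)=\sup_{(x,t)\in A}(vx-t)$. Every finite, convex, nondecreasing $U$ arises in this way. A *mechanism* assigns a contract $A_\theta$ to each type in a set $\Theta_0$ of probability one. It also specifies jointly Borel choices $(x_\theta(v),t_\theta(v))\in A_\theta$ that attain $U_\theta(v)$ almost surely given $\theta$. The rent $R(\theta)=E[U_\theta(v)\mid\theta]$ must be finite and satisfy
$$R(\theta)\ge E[U_s(v)\mid\theta]\quad\text{and}\quad R(\theta)\ge0\qquad\text{for all }\theta,s\in\Theta_0 .$$
A buyer who misreports her type thus reoptimizes in period 1. The seller maximizes
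$$\Pi=\int\big[S(\theta,x_\theta)-R(\theta)\big]\,dF,$$
and $\Pi^*$ denotes the supremum. Averaging the offers of two mechanisms gives a mechanism.

We use two standard facts.

*Uniform convexity.* Consider maximizing an affine function minus $c\|x\|_p^p$ over a convex set containing zero, where $x$ depends linearly on the choice variable. If the supremum is finite, then $x$ converges in $L^p$ along every maximizing sequence, always to the same limit. Indeed, taking midpoints with zero bounds $\|x\|_p$. Taking midpoints of two terms then gives the Cauchy property, since $\|\cdot\|_p^p$ is uniformly convex on bounded sets.

*Ironing* (Myerson 1981). Let $\psi$ be integrable for a finite measure with positive density on an interval. Plot its cumulative integral against cumulative mass, and let $\bar\psi$ be the slope of the greatest convex minorant. The maximal intervals where the minorant is strictly lower are the *ironed intervals*. For bounded nondecreasing $x$ we have $\int\psi x\le\int\bar\psi x$, with equality if $x$ is constant on each ironed interval. Ironing preserves pointwise order. If $\psi$ is continuous, then $\bar\psi$ is continuous and equals $\psi$ outside the ironed intervals.

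**Example 1.** Let $v=\theta z$ with $z$ lognormal, and let $F$ have the two-peaked density $f(\theta)=\frac12+6(\theta-\frac32)^2$ on $[1,2]$. The virtual value of Bergemann and Wang is $v/2$ at $\theta=1$ and $v/3$ at $\theta=3/2$, so their theorem does not apply.

## 3 Optimal Dynamic Mechanism

We begin with the optimal allocation and then ask which tariffs deliver it.

### 3.1 Dynamic Direct Mechanism

The first-order approach rests on the identity $\int R\,dF=R(\underline\theta)+\int\frac{1-F}{f}R'\,dF$. We allow a larger family of such identities. For $D\in C^2(\Theta)$, let
$$\Delta D(\theta,s)=\frac{D(s)-D(\theta)-D'(\theta)(s-\theta)}{(s-\theta)^2},$$
extended continuously by $D''(\theta)/2$ at $s=\theta$. A number $b(\theta)$ and a finite measure $\nu_\theta\ge0$ on $\Theta$ define
$$L_\theta D=b(\theta)D'(\theta)+\int\Delta D(\theta,s)\,\nu_\theta(ds).\tag{1}$$
The drift $b(\theta)$ prices the first-order condition of type $\theta$. The diffusion coefficient $\nu_\theta(\{\theta\})$ prices her second-order condition. The jump measure $\nu_\theta(ds)/(s-\theta)^2$ prices the constraint that type $s\ne\theta$ not take her contract.

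**Definition 1 (Flow).** A *flow* $L$ consists of a Borel family (1), a probability measure $\iota$ on $\Theta$, and a finite measure $F^0$ singular to $F$. We require $|b(\theta)|+\nu_\theta(\Theta)$ to be $(F+F^0)$-integrable, and
$$\int R\,dF=\int R\,d\iota+\int L_\theta R\;d(F+F^0)\qquad\text{for all }R\in C^2(\Theta),\tag{2}$$
$$L_\theta W_x\ge0\quad\text{for all }x\in\mathcal X,\qquad\text{for }F^0\text{-almost every }\theta.\tag{3}$$

The measure $\iota$ prices participation, and $F^0$ carries multipliers on types of probability zero. Given a flow, the virtual surplus of type $\theta$ is
$$\sigma_L(\theta)=\sup_{x\in\mathcal X}\big\{S(\theta,x)-L_\theta W_x\big\}\in[0,\infty].\tag{4}$$
It is measurable because $\mathcal X$ is separable in the norm $\|x\|_\infty+\|W_x\|_{C^2}$. Let $V(L)=\int\sigma_L\,dF$.

Where $\sigma_L(\theta)$ is finite, maximizing sequences in (4) have a common limit $x_L(\theta,\cdot)$ in $L^p(G(\cdot\mid\theta))$. The *virtual value of the flow* is the marginal cost at this limit, $\varphi_L=(c/\alpha)x_L^{p-1}$. Optimality against rescaling gives $\sigma_L=(p-1)c\,E[x_L^p\mid\theta]$. So, when finite,
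$$V(L)=(1-\alpha)(\alpha/c)^{r-1}\int E\big[\varphi_L^{\,r}\mid\theta\big]\,dF.$$

The virtual value has a familiar form when densities exist. Call $G$ *smooth* if its densities $g(\cdot\mid\theta)$ are positive exactly on a common open interval, and $1-G$ is twice continuously differentiable in $\theta$, both pointwise and as a map into $L^1(0,\infty)$. The objective in (4) is then $E[\psi_Lx-cx^p\mid\theta]$, and
$$\psi_L(\theta,v)=v+\frac{L_\theta G(v\mid\cdot)}{g(v\mid\theta)},\qquad \varphi_L=\max\{\bar\psi_L,0\},\tag{5}$$
where ironing is in $v$ alone, under $G(\cdot\mid\theta)$. For the second equality, replace $\psi_L$ by $\bar\psi_L$ and maximize pointwise to get an upper bound. Truncations of the pointwise maximizer approach this bound, and each truncation is a bounded almost-everywhere limit of elements of $\mathcal X$.

If also $\kappa=-\partial_\theta G$ is positive on that interval, then $\psi_L=v-\lambda\kappa/g$, where
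$$\lambda(\theta,v)=b(\theta)+\int\frac1{(s-\theta)^2}\int_\theta^s\Big[\frac{\kappa(v\mid u)}{\kappa(v\mid\theta)}-1\Big]du\;\nu_\theta(ds).\tag{6}$$
The weight $\lambda$ takes the place of the inverse hazard rate $(1-F)/f$, but it can depend on $v$. If $\kappa$ is log-supermodular, the inner integral is nondecreasing in $v$ for $s$ on either side of $\theta$, and hence so is $\lambda$.

**Theorem 1 (Optimal Mechanism without Regularity).** *Under Assumption 1, for every prior $F$, an optimal mechanism exists and its allocation is almost surely unique. Moreover $\Pi^*=\min_LV(L)$, the minimum over flows is attained, and for every minimizing flow*
$$q^*(\theta,v)=\Big(\frac\alpha c\,\varphi_L(\theta,v)\Big)^{\frac1{1-\alpha}}\qquad\text{almost surely}.\tag{7}$$

*Proof.* Call $(R,x)$ an *elementary pair* if $R\in C^2(\Theta)$ and $x_\theta=\sum_ia_i(\theta)x_i$ is a finite sum, with continuous $a_i\ge0$ and $x_i\in\mathcal X$. Define $\Pi(R,x)$ by the profit formula, and put
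$$D_\theta=R-W_{x_\theta},\qquad d(\theta)=D_\theta'(\theta),\qquad e(\theta,s)=\Delta D_\theta(\theta,s).$$
The functions $d$ and $e$ are continuous and depend linearly on $(R,x)$. If $d=0$, $e\ge0$ and $R\ge0$, then $\theta$ minimizes $D_\theta$. The contracts $U_\theta(v)=D_\theta(\theta)+\int_0^vx_\theta$ then form a mechanism with rent $R$, which we call *elementary*.

*Step 1: Elementary mechanisms approach $\Pi^*$.* Take a mechanism with finite profit $\Pi$, and let $\pi(\theta)$ be its profit from type $\theta$. Then $\pi$ and $R$ are integrable, and $(x_\theta,t_\theta)\in L^p\times L^1$ under $G(\cdot\mid\theta)$ for almost every $\theta$.

List as $A^1=\{(0,0)\},A^2,\dots$ all finite contracts with rational offers that give each $s\in\Theta_0$ at most $R(s)$. For almost every $\theta$, the listed contracts admit plans of use, not necessarily optimal, with expected payoffs arbitrarily close to $(R(\theta),\pi(\theta))$. To see this, approximate $(x_\theta,t_\theta)$ in $L^p\times L^1$ by a simple function with values in $A_\theta$. Then round quantities down and payments up.

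Fix $\varepsilon\in(0,1)$, change every offer $(x,t)$ to $(x,(1-\varepsilon)t+\varepsilon cx^p)$, and offer the first $n$ contracts. A plan that gave buyer and seller $(u,\tilde\pi)$ now gives them $(u+\varepsilon\tilde\pi,(1-\varepsilon)\tilde\pi)$. Every plan has $u\le R(\theta)$. The buyer's optimal value is nonnegative, and its limit as $n\to\infty$ is at least $R(\theta)+\varepsilon\pi(\theta)$.

Let $\pi_n(\theta)$ be the lowest profit among the contracts optimal for $\theta$, with period-1 ties broken toward larger $x$. The preceding bounds give $\pi_n\ge-R/\varepsilon$ and $\liminf\pi_n\ge(1-\varepsilon)\pi$. By Fatou's lemma, $\liminf\int\pi_n\,dF\ge(1-\varepsilon)\Pi$.

Now fix $n$, and let $U_1,\dots,U_n$ be the piecewise linear indirect utilities. For a smooth density $\chi$ supported in $(0,1)$, let $U_i^\delta(v)=\int U_i(v+\delta u)\chi(u)\,du$. Put $x_i^\delta=(U_i^\delta)'\in\mathcal X$ and $w_i^\delta(\theta)=E[U_i^\delta\mid\theta]$, and set
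$$R^\delta=\delta\log\sum_i\exp(w_i^\delta/\delta),\qquad a_i=\exp\big((w_i^\delta-R^\delta)/\delta\big),\qquad x_\theta=\sum_ia_i(\theta)x_i^\delta .$$
Differentiation gives $d=0$. Convexity of log-sum-exp gives $e\ge0$, and $R^\delta\ge w_1^\delta=0$. So this is an elementary mechanism.

As $\delta\to0$, we have $R^\delta\to\max_iE[U_i\mid\theta]$ uniformly, and $a_i(\theta)\to0$ unless $i$ is optimal for $\theta$. Also $x_i^\delta$ converges boundedly to the right derivative of $U_i$. By concavity of $S$ and Fatou's lemma, the lower limit of profit is at least $\int\pi_n\,dF$.

*Step 2: Every flow bounds profit.* For an elementary mechanism, (2) gives
$$\begin{aligned}V(L)-\Pi={}&\int\big[\sigma_L(\theta)-S(\theta,x_\theta)+L_\theta W_{x_\theta}\big]dF+\int L_\theta W_{x_\theta}\,dF^0\\&+\int L_\theta D_\theta\,d(F+F^0)+\int R\,d\iota .\end{aligned}\tag{8}$$
All four integrands are nonnegative. By Step 1, $V(L)\ge\Pi^*$.

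*Step 3: Some flow attains the bound.* Consider $y=(y_1,y_2,y_3)\in C(\Theta)\times C(\Theta^2)\times C(\Theta)$. Let $\mathcal K$ be the convex set of $(y,\zeta)$ for which some elementary pair has $d=y_1$, $e\ge y_2$, $R\ge y_3$ and $\Pi\ge\zeta$. With $w=W_{x_0}$, take
$$R(\theta)=1+\int_{\underline\theta}^\theta(1+u-\underline\theta)w'(u)\,du,\qquad x_\theta=\Big(1+\theta-\underline\theta-\frac{y_1(\theta)}{w'(\theta)}\Big)x_0 .$$
Then $D_\theta'(s)=\big(s-\theta+y_1(\theta)/w'(\theta)\big)w'(s)$. Hence $d=y_1$ and $e\ge\frac12\min w'-O(\|y_1\|_\infty)$. So $\mathcal K$ contains a neighborhood of $(0,\zeta_0)$ for some $\zeta_0$, while $(0,\Pi^*)$ is not interior to $\mathcal K$.

A closed hyperplane therefore separates $(0,\Pi^*)$ from $\mathcal K$, and it cannot be vertical. By the Riesz representation theorem, there are finite signed measures $\beta,\nu,\iota$ with
$$\Pi(R,x)+\int d(\theta)\,\beta(d\theta)+\int e\,d\nu+\int R\,d\iota\le\Pi^*\tag{9}$$
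for all elementary pairs. Both $\nu$ and $\iota$ are nonnegative, because lowering $y_2$ or $y_3$ preserves membership in $\mathcal K$.

Add $|\beta|$ to the first marginal of $\nu$, and let $F^0$ be the part of the sum that is singular to $F$. With $m=F+F^0$, write $\beta=b\,m$ and $\nu=m(d\theta)\nu_\theta(ds)$. The two middle terms of (9) sum to $\int L_\theta D_\theta\,dm$. Setting $x=0$ in (9) bounds a linear functional of $R$ from above, so that functional vanishes. This is (2), and $R=1$ shows that $\iota$ is a probability measure.

Let $Z$ be an $F$-null Borel set carrying $F^0$, and put $j(\theta,x)=\mathbf 1_{\theta\notin Z}S(\theta,x)-L_\theta W_x$. What remains of (9) is $\int j(\theta,x_\theta)\,dm\le\Pi^*$.

Take a dense sequence $x_1=0,x_2,\dots$ in $\mathcal X$. Partition $\Theta$ according to which of $x_1,\dots,x_n$ maximizes $j$, and approximate the indicators $m$-almost everywhere by continuous partitions of unity. Concavity of $j$ and dominated convergence give $\int\max_{i\le n}j(\theta,x_i)\,dm\le\Pi^*$. By monotone convergence, $\int\sup_xj(\theta,x)\,dm\le\Pi^*$.

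On $Z$ the supremum is $0$ or $\infty$ by homogeneity, which proves (3). Off $Z$ it equals $\sigma_L$. Thus $L$ is a flow with $V(L)\le\Pi^*$.

*Step 4: Existence and uniqueness.* Let $P$ be the joint law of $(\theta,v)$. Take elementary mechanisms $(R^n,x^n,U^n)$ with profits tending to $\Pi^*$. By uniform convexity, $x^n$ converges in $L^p(P)$ to some $x^*$, and any optimal mechanism has allocation $x^*$. Along a subsequence, convergence holds $P$-almost surely, and also in $L^p(G(\cdot\mid\theta))$ for almost every $\theta$.

The rents $R^n\ge0$ are bounded in $L^1(F)$. Since $0\le U_\theta^n(v)-U_\theta^n(0)\le vx_\theta^n(v)$,
$$|U_\theta^n(v)-R^n(\theta)|\le vx_\theta^n(v)+E[vx_\theta^n\mid\theta].\tag{10}$$
So $U^n$ is bounded in $L^1(P)$. By Komlós (1967), an $L^1$-bounded sequence has a subsequence all of whose subsequences have almost surely convergent Cesàro means. Cesàro means of our mechanisms are again elementary and maximizing. We may therefore assume that $R^n\to R$ and $U^n\to u$ almost surely. By (10) and generalized dominated convergence, $E[u\mid\theta]=R(\theta)$ almost everywhere.

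Let $\Theta_0$ be the set of types for which all these statements hold. For $\theta\in\Theta_0$, let $A_\theta$ consist of the offers $(x^*,vx^*-u)$ at those $v$ where $x^n_\theta$ and $U^n_\theta$ converge. Each is a limit of offers in the approximating contracts. Hence $U_\theta\le\liminf U_\theta^n$ everywhere, and at those $v$ the assigned offer is optimal.

By (10) at $v=0$, the functions $U_\theta^n$ are bounded below uniformly in $n$. Fatou's lemma gives $E[U_\theta\mid s]\le R(s)$ for all $s\in\Theta_0$, so we have a mechanism. It also gives $\int R\,dF\le\liminf\int R^n\,dF$, so the mechanism earns $\Pi^*$.

*Step 5: The formula.* Let $L$ be any minimizing flow. Along the sequence of Step 4, the first integral in (8) tends to zero. Along a subsequence, $x_\theta^n$ is therefore maximizing in (4) for almost every $\theta$. Hence $x^*_\theta=x_L(\theta,\cdot)$, which is (7). ∎

When $F$ has a positive density, the pure drift $b=(1-F)/f$ is a flow, with $\iota$ concentrated at $\underline\theta$ and $F^0=0$. For this flow, $\psi_L$ is the virtual value of Bergemann and Wang. Under their assumptions their mechanism earns $V(L)$, so this flow is minimizing and (7) reduces to their formula.

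### 3.2 Linear Two-Part Tariffs

Values are multiplicative from now on. In this subsection $F$ has a positive continuous density $f$. Put
$$Q=1-F,\qquad\rho(\theta)=1-\frac{Q(\theta)}{\theta f(\theta)},$$
and let the monopoly price $\theta_0$ be the largest maximizer of $\theta Q(\theta)$ on $\Theta$.

In any mechanism, $R(\theta)=\sup_sE[U_s(\theta z)]$ extends the rent to a finite, convex, nondecreasing function on $(0,\overline\theta)$. It has the subgradient $E[zx_\theta(\theta z)]$ at almost every type. Integrating by parts, a mechanism with finite profit earns
$$\Pi=\int J_\theta(x_\theta)\,dF-R(\underline\theta),\qquad J_\theta(x)=E[\rho(\theta)vx(v)-cx(v)^p\mid\theta].\tag{11}$$
Conversely, nondecreasing schedules $x_s$ can be implemented with $R(\underline\theta)=0$ if
$$E[zx_s(\theta z)]\text{ is bounded, and is nondecreasing in }s\text{ for each }\theta.\tag{12}$$
Indeed, with $R'(u)=E[zx_u(uz)]$, condition (12) gives $R(\theta)-R(s)\ge\int_s^\theta E[zx_s(uz)]\,du$. This is the incentive constraint.

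A *linear two-part tariff* charges a fee and sells any quantity at a unit price $c/\gamma$, where $\gamma=0$ means exclusion. It induces $x^\gamma(v)=(\alpha\gamma v/c)^{r-1}$. In a menu of such tariffs, incentive compatibility forces $\gamma(\theta)$ to be nondecreasing. Also $J_\theta(x^\gamma)$ is proportional to $\theta^r(\rho\gamma^{r-1}-\alpha\gamma^r)$. The best such menu therefore has $R(\underline\theta)=0$ and $\gamma=\max\{\bar\rho,0\}$, with $\rho$ ironed under $\theta^r\,dF$.

**Theorem 2 (Exact Scope of Linear Tariffs).** *Let values be multiplicative, and let $F$ have a positive continuous density. A menu of linear two-part tariffs is optimal among all mechanisms if and only if*
$$\theta f(\theta)/Q(\theta)\ \text{ is nondecreasing on }[\theta_0,\overline\theta).\tag{R}$$
*In that case types below $\theta_0$ are excluded, and the others face the unit price $c/\rho(\theta)$.*

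*Proof.* Condition (R) says that $\rho$ is nondecreasing on $[\theta_0,\overline\theta]$.

($\Leftarrow$) Let $\Gamma(\theta)=\theta_0Q(\theta_0)-\theta Q(\theta)\ge0$. Let $\iota$ and $F^0$ be unit masses at $\underline\theta$, and set
$$L_\theta D=\begin{cases}\Gamma(\underline\theta)D'(\underline\theta),&\theta=\underline\theta,\\ \theta D'(\theta)+\Gamma(\theta)D''(\theta)/f(\theta),&\underline\theta<\theta\le\theta_0,\\ Q(\theta)D'(\theta)/f(\theta),&\theta>\theta_0.\end{cases}$$
Since $\Gamma'=\theta f-Q$ and $\Gamma(\theta_0)=0$, integration by parts gives (2). Condition (3) holds because $W_x'\ge0$.

We have $\theta W_x'=E[vx\mid\theta]$ and $W_x''\ge0$. So $\sigma_L=0$ on $(\underline\theta,\theta_0]$, and $\sigma_L=\sup_xJ_\theta(x)$ above $\theta_0$. Since $\theta_0<\overline\theta$ maximizes $\theta Q$, we have $\rho(\theta_0)\ge0$. Thus $\gamma=\rho\mathbf 1_{\theta\ge\theta_0}$ is nondecreasing, and its menu earns $V(L)\geq\Pi^*$.

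($\Rightarrow$) Suppose (R) fails. We improve on the best linear menu by adding one contract.

*Case 1: $\bar\rho=\gamma>0$ on some ironed interval $(\theta_a,\theta_b)$.* Let $U$ be the indirect utility of the tariff shared by these types. Choose $Y(v)=d_0+d_1v-v^r$ so that the strictly concave function $w(\theta)=E[Y(\theta z)]$ vanishes at $\theta_a$ and $\theta_b$. Then $d_1>0$, and $w>0$ exactly on $(\theta_a,\theta_b)$.

For small $\varepsilon>0$, the function $U+\varepsilon Y$ is convex and increasing. Add it to the menu. Exactly the types in $(\theta_a,\theta_b)$ switch. Marginal surplus under $x^\gamma$ is $(1-\gamma)v$, so the derivative of profit at $\varepsilon=0$ is
$$\int_{\theta_a}^{\theta_b}\big[(1-\gamma)\theta w'-w\big]f\,d\theta=\int_{\theta_a}^{\theta_b}w'\,(\rho-\gamma)\,\theta f\,d\theta .$$
Put $N(\theta)=\int_{\theta_a}^\theta(\rho-\gamma)s^rf\,ds$. By the definition of an ironed interval, $N$ is positive inside it and zero at both ends. Since $w'=d_1E[z]-rE[z^r]\theta^{r-1}$, the derivative equals
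$$d_1E[z]\int_{\theta_a}^{\theta_b}\theta^{1-r}dN=d_1E[z](r-1)\int_{\theta_a}^{\theta_b}\theta^{-r}N\,d\theta>0 .$$

*Case 2: There is no such interval.* Let $\theta_1=\inf\{\theta:\bar\rho(\theta)>0\}$. It is below $\overline\theta$ because $\bar\rho(\overline\theta)\ge\rho(\overline\theta)=1$. Above $\theta_1$, the function $\rho=\bar\rho$ is positive and nondecreasing, so $\theta Q$ is strictly decreasing there and $\theta_0\le\theta_1$. As (R) fails, $\theta_0<\theta_1$. By continuity $\rho(\theta_1)=0$, that is, $\theta_1f(\theta_1)=Q(\theta_1)$.

Add the contract with the single offer $(\varepsilon,\varepsilon\theta_0E[z])$. The old rent $R$ is convex, zero up to $\theta_1$, and positive afterward. So the types that switch form an interval $(\theta_0,\theta_\varepsilon)$, where $R(\theta_\varepsilon)=\varepsilon E[z](\theta_\varepsilon-\theta_0)$ and $\theta_\varepsilon\downarrow\theta_1$ as $\varepsilon\downarrow0$. They now yield $\varepsilon E[z]\theta_0\big(Q(\theta_0)-Q(\theta_1)\big)+o(\varepsilon)$. Before, they yielded at most
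$$\int_{\theta_1}^{\theta_\varepsilon}\theta R'f\,d\theta=\varepsilon E[z](\theta_1-\theta_0)Q(\theta_1)+o(\varepsilon).$$
The gain is at least $\varepsilon E[z]\big(\theta_0Q(\theta_0)-\theta_1Q(\theta_1)\big)+o(\varepsilon)$, which is positive for small $\varepsilon$. ∎

The contract added in Case 1 includes some free usage and charges more for heavy usage. It attracts the pooled types without tempting anyone above or below them.

In Example 1, writing $u=\theta-1$, we have $\theta Q=1-u[(1-u)(1-u^2)+u^3]$. So $\theta_0=1$ and (R) fails. The ironed menu is strictly suboptimal.

### 3.3 Committed Spend Contracts

Linearity is fragile, but a wider class of contracts remains optimal for all priors.

**Definition 2 (Convex Committed Spend Contract).** A *convex committed spend contract* charges $T(q)$ in total for quantity $q$, where $T:[0,\infty)\to[0,\infty]$ is nondecreasing and convex. The minimum spend $T(0)$ is finite and may be zero.

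An initial flat part of $T$ is an allowance covered by the minimum spend. An infinite part is a cap.

**Theorem 3 (Convex Contracts for Every Prior).** *Let values be multiplicative, and let $\log z$ have density $\eta$.*

*(a) If $\eta$ is log-concave, then for every prior a menu of convex committed spend contracts is optimal.*

*(b) If $\eta$ is positive and $C^1$ on $\mathbb R$ but not log-concave, then for some two-point prior no such menu is optimal.*

*Proof.* For types $\theta,s$ and values $v$ in the interior of the support of $G(\cdot\mid\theta)$, put $\xi=\log(v/\theta)$ and
$$\Lambda_s(v)=\frac{G(v\mid\theta)-G(v\mid s)}{v\,g(v\mid\theta)}=\int_0^{\log(s/\theta)}\frac{\eta(\xi-u)}{\eta(\xi)}\,du .\tag{13}$$

(a) The function $\Lambda_s$ has the sign of $s-\theta$. By log-concavity it is nondecreasing in $v$, both when $s>\theta$ and when $s<\theta$.

Take an optimal mechanism and a type $\theta$ with finite surplus. Let $I=(v_-,v_+)$ be the interior of her support. Let $x$ be the right derivative of $U_\theta$, taken to be infinite where $U_\theta$ is. It agrees with her allocation almost surely. Put $k=x/v^{r-1}$ and $\omega(dv)=v^rg(v\mid\theta)\,dv$, so that
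$$S(\theta,x)=\int_I(k-ck^p)\,d\omega .$$
We iron $k$ so as to make it *nonincreasing*. Let $\tilde k$ be the slope of the least concave majorant of the cumulative integral of $k$, plotted against cumulative $\omega$-mass. Let $\tilde x=\tilde kv^{r-1}$.

*The new schedule is feasible.* At an interior point where the majorant touches the cumulative integral,
$$\tilde k(v-)\le k(v-)\le k(v+)\le\tilde k(v+)\le\tilde k(v-).$$
So $\tilde k$ is continuous and equals $k$ at such points. Elsewhere it is locally constant. Hence $\tilde x$ is continuous and nondecreasing on $I$.

Extend $\tilde x$ outside $I$ by its limits at the endpoints. The majorant touches at both endpoints, so $\tilde x\ge x$ below $v_-$ and $\tilde x\le x$ above $v_+$. Let $\tilde U$ have derivative $\tilde x$ and satisfy $E[\tilde U\mid\theta]=R(\theta)$.

*It is no more attractive to any other type.* We have
$$E[U_\theta\mid s]-R(\theta)=\int_0^\infty x(v)\big[G(v\mid\theta)-G(v\mid s)\big]dv ,$$
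and likewise for $\tilde U$. The bracket is nonpositive below $v_-$ and nonnegative above $v_+$. So replacing $x$ by $\tilde x$ weakly lowers the integral outside $I$.

On $I$ the integral is $\int k\Lambda_s\,d\omega$. Compared with $k$, the function $\tilde k$ has weakly smaller integrals over upper tails and weakly larger integrals over lower tails. If $s>\theta$, then $\Lambda_s$ is a positive mixture of indicators of upper tails. If $s<\theta$, then $-\Lambda_s$ is a positive mixture of indicators of lower tails. In both cases Tonelli's theorem gives $\int\tilde k\Lambda_s\,d\omega\le\int k\Lambda_s\,d\omega$. Thus $E[\tilde U\mid s]\le R(s)$.

*It yields at least as much surplus.* The function $\tilde k$ is obtained by averaging $k$ over intervals, so Jensen's inequality gives $S(\theta,\tilde x)\ge S(\theta,x)$.

Make this replacement for every type. It is jointly measurable, since $\tilde k(v)$ is the infimum over rational $v_1<v$ of the supremum over rational $v_2>v$ of the $\omega$-average of $k$ on $(v_1,v_2)\cap I$. Rents are unchanged and all constraints hold, so the new mechanism is optimal.

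The schedule $T(q)=\sup_{v\ge0}[vq^\alpha-\tilde U(v)]$ has indirect utility $\tilde U$. It is constant below the range of chosen quantities and infinite above that range. Within the range, its slope at $q=\tilde x(v)^p$ is almost everywhere
$$\alpha vq^{\alpha-1}=\alpha\tilde k(v)^{1-p},$$
which is nondecreasing. So $T$ is convex. Finally, $T(0)=-\tilde U(0)\ge0$. Otherwise every type would earn at least $\tilde U(0)>0$, and the seller could raise all payments by that amount.

(b) There are $\xi_1<\xi_2$ with $(\eta'/\eta)(\xi_1)<(\eta'/\eta)(\xi_2)$. Take $\theta=\underline\theta$, $s=\theta e^h$ and $v_i=\theta e^{\xi_i}$. By (13), $\Lambda_s=h-\frac12h^2\eta'/\eta+o(h^2)$. So we can fix a small $h>0$ with $\Lambda_s(v_1)>\Lambda_s(v_2)$. Let the prior put odds $\varepsilon:1$ on $s$ against $\theta$.

Impose in period 0 only the participation of $\theta$ and the constraint that $s$ not imitate $\theta$. Then $s$ is served efficiently, and $\theta$ is served according to the positive part of the ironing of $\psi_\varepsilon=v(1-\varepsilon\Lambda_s)$. As $\bar\psi_\varepsilon\le v$, the schedule of $\theta$ lies below that of $s$. So the omitted constraints hold, and this is the optimal allocation.

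As $\varepsilon\to0$, we have $\psi_\varepsilon\to v$ in $L^1(G(\cdot\mid\theta))$, and hence $\bar\psi_\varepsilon\to v$ locally uniformly. An ironed interval containing $v_i$ must therefore shrink to $v_i$. But $\psi_\varepsilon$ is strictly increasing on a fixed neighborhood of $v_i$ for small $\varepsilon$, so no such interval exists.

The buyer's marginal utility of quantity at $v_i$ is thus $c/(1-\varepsilon\Lambda_s(v_i))$. It is strictly larger at $v_1$ than at $v_2$, although her quantity is strictly smaller. By continuity, both inequalities persist on neighborhoods of $v_1$ and $v_2$. A convex schedule cannot induce such choices. ∎

Part (a) works because a single change helps against imitators on both sides. Moving service from high values to low values removes upside that higher types want. It also commits the buyer to paying for usage that lower types do not want.

## 4 Irregular Markets

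We now describe how optimal contracts depart from the regular solution, and how much the departure can be worth.

### 4.1 Failure of Monotonicity

Call an allocation *monotone* if it agrees almost surely with a function that is nondecreasing in both $\theta$ and $v$. The proof of Bergemann and Wang runs through this property. One might hope to keep it by ironing in both variables at once. The next result rules this out.

**Theorem 4 (Monotonicity Only under Regularity).** *Let values be multiplicative. Let $F$ have a positive continuous density on $\Theta$, and let $z$ have one on $(0,\infty)$. The optimal allocation is monotone if and only if (R) holds.*

*Proof.* ($\Leftarrow$) This follows from Theorem 2.

($\Rightarrow$) Let $x$ be optimal and monotone. The unique maximizer of $J_\theta$ is the linear-tariff schedule $y_\theta=x^{\max\{\rho(\theta),0\}}$. It lies below the efficient schedule $x^1$. By (11) and (12), we may replace $x$ by $\min\{x,x^1\}$, and then $\Pi^*=\int J_\theta(x_\theta)\,dF$. On schedules below $x^1$, the value $J_\theta(y)$ is jointly continuous in $\theta$ and in almost-everywhere convergence of $y$.

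*The schedules vary continuously.* Fix $\theta$, and let $x^-$ and $x^+$ be the one-sided limits of $x_s$ at $\theta$. Set $x^-=0$ at $\underline\theta$ and $x^+=x^1$ at $\overline\theta$. The pointwise median $y$ of $x^-,y_\theta,x^+$ uniquely maximizes $J_\theta$ between $x^-$ and $x^+$.

Suppose $\theta<\overline\theta$ and $x^+\ne y$. Giving $y$ to all types in $[\theta,\theta+\delta)$ preserves monotonicity, and it raises profit for small $\delta$. So $x^+=y$. In the same way, $x^-=y$ if $\theta>\underline\theta$.

Define the endpoint schedules by their limits. Then $\theta\mapsto x_\theta$ is continuous, $x_{\overline\theta}=x^1$, and $x_{\underline\theta}\le y_{\underline\theta}<x^1$. Put
$$\tau(s)=\int x_s(v)\kappa_0(v)\,dv,\qquad\kappa_0(v)=\min_{\theta\in\Theta}\frac{v\,g(v\mid\theta)}\theta>0 .$$
The function $\tau$ is continuous, nondecreasing and nonconstant. Types with equal $\tau$ have equal schedules. For $s<s'$ and every $\theta$,
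$$E[zx_{s'}(\theta z)]-E[zx_s(\theta z)]\ge\tau(s')-\tau(s).\tag{14}$$

*Unpooled types face linear tariffs.* Let $\theta^\circ$ be an interior type that shares its value of $\tau$ with no other type. Suppose $x_{\theta^\circ}\ne y:=y_{\theta^\circ}$. Then $J_s(y)>J_s(x_s)$ for $s$ in a neighborhood of $\theta^\circ$. For small $\delta$, the function $a(s)=\max\{0,\delta-|\tau(s)-\tau(\theta^\circ)|\}$ vanishes outside that neighborhood. By concavity,
$$\hat x_s=(1-\varepsilon a(s))x_s+\varepsilon a(s)y$$
has strictly higher virtual surplus than $x$ for small $\varepsilon>0$. For $s<s'$,
$$\hat x_{s'}-\hat x_s=(1-\varepsilon a(s'))(x_{s'}-x_s)+\varepsilon\big(a(s')-a(s)\big)(y-x_s).$$
Let $C=E[zx^1(\overline\theta z)]$. By (14) and $|a(s')-a(s)|\le\tau(s')-\tau(s)$,
$$E[z\hat x_{s'}(\theta z)]-E[z\hat x_s(\theta z)]\ge(1-\varepsilon\delta-\varepsilon C)\big(\tau(s')-\tau(s)\big).$$
So $\hat x$ satisfies (12) for small $\varepsilon$, which contradicts optimality. Hence $x_{\theta^\circ}=y_{\theta^\circ}$.

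*All types face linear tariffs.* All but countably many values of $\tau$ are taken by a single interior type. Given any $\theta$, choose such types $\theta_n$ with $\tau(\theta_n)\to\tau(\theta)$ and $\theta_n\to\theta'$. Then $\tau(\theta')=\tau(\theta)$, so $x_\theta=x_{\theta'}=\lim y_{\theta_n}=y_{\theta'}$. A menu of linear two-part tariffs is therefore optimal, and Theorem 2 gives (R). ∎

In Example 1, some buyers with higher forecasts thus receive strictly less than buyers with lower forecasts at the same realized value.

### 4.2 Allowances and Caps

With lognormal shocks, the minimizing flow tells us how a contract departs from linearity.

**Proposition 1 (Lognormal Shocks).** *Let $z$ be lognormal, let $F$ be any prior, and let $L$ be a minimizing flow. For almost every type $\theta$ with a nonzero allocation, the contract constructed in Theorem 3 has these properties.*

*(a) If $\nu_\theta=0$, it is a linear two-part tariff.*

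*(b) If $\nu_\theta([\theta,\overline\theta])>0$, it has a finite cap, which is reached with positive probability.*

*(c) If $\nu_\theta([\underline\theta,\theta])>0$, its marginal price tends to zero as $q\downarrow0$, and consumption exceeds the efficient level at all small $v$.*

*Proof.* Here $G$ is smooth and $\kappa/g=v/\theta$. So $\psi_L=v(1-\lambda/\theta)$, with $\lambda$ given by (6) and continuous in $v$. If $\nu_\theta=0$, then $\lambda$ is constant in $v$, which gives (a).

Let $\varsigma^2$ be the variance of $\log z$. The ratio $\kappa(v\mid u)/\kappa(v\mid\theta)$ is a positive multiple of $v^{\log(u/\theta)/\varsigma^2}$. At $s=\theta$, the $\nu_\theta$-integrand in (6) is affine in $\log v$ with positive slope. So this integrand increases in $v$ for every $s$. It tends to $+\infty$ as $v\to\infty$ if $s\ge\theta$, and to $-\infty$ as $v\to0$ if $s\le\theta$. By monotone convergence, $\psi_L/v\to-\infty$ at infinity in case (b), and $\psi_L/v\to+\infty$ at zero in case (c).

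By the proof of Theorem 3 and uniqueness, $\varphi_L/v$ is nonincreasing. As $\varphi_L$ is nondecreasing and not identically zero, it is positive everywhere. So it equals $\bar\psi_L$, and it equals $\psi_L$ wherever it is not locally constant.

In case (b), $\psi_L<0$ for large $v$, so $\varphi_L$ is eventually constant. This is a cap. In case (c), either $\varphi_L(\theta,0+)>0$, which is an allowance, or $\varphi_L=\psi_L$ along a sequence $v\to0$. Either way $\varphi_L/v\to\infty$ as $v\to0$. The claims follow from (7) and the marginal price $cv/\varphi_L$. ∎

Caps deter higher types, and subsidized first units deter lower types. By Theorem 2, a positive mass of types in Example 1 faces at least one of these features.

### 4.3 Cost of Linear Pricing

Bergemann, Heumann and Morris (2023) show that a constant markup earns a fixed share of efficient surplus in isoelastic models. This gives the lower bound below. In the worst case, a whole menu of linear tariffs does no better against the optimal mechanism.

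**Proposition 2 (Worst-Case Loss).** *Fix any multiplicative shock. Over priors with compact support in $(0,\infty)$, the infimum of the ratio of the best linear menu's profit to $\Pi^*$ is $\alpha^{1/(1-\alpha)}$.*

*Proof.* Efficient surplus at type $\theta$ is $s_0\theta^r$ for a constant $s_0$. The unit price $c/\alpha$ with no fee earns $\alpha^rs_0\theta^r$, which gives the lower bound.

For the upper bound, take types $\theta_i=M^i$ for $i=1,\dots,n$, with probabilities proportional to $M^{-ir}$. Each contributes equally to expected efficient surplus. Under the unit price $c/\gamma_i$, type $\theta_i$ generates surplus $s_0\theta_i^r(\gamma_i^{r-1}-\alpha\gamma_i^r)/(1-\alpha)$. Type $\theta_{i+1}$ must then receive a rent of at least $s_0\gamma_i^{r-1}(\theta_{i+1}^r-\theta_i^r)$. So the share of efficient surplus earned by a linear menu is at most
$$\frac1n+\max_{\gamma\ge0}\Big[\frac{\gamma^{r-1}-\alpha\gamma^r}{1-\alpha}-(1-M^{-r})\gamma^{r-1}\Big],$$
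which tends to $\alpha^r$ as $n,M\to\infty$.

Now let contract $i$ have unit price $c$, cap $x\le C\theta_i^{r-1}$, and fee $(1-2\delta)s_0\theta_i^r$. For large $C$, chosen independently of $M$ and $i$, it gives type $\theta_i$ at least $\delta s_0\theta_i^r$. A lower contract gives her at most $CE[z]M^{1-r}\theta_i^r$, which is smaller for large $M$. Every type therefore pays at least her own fee, and the seller earns a share of at least $1-2\delta$. ∎

At $\alpha=1/2$, insisting on linear tariffs can cost the seller arbitrarily close to three quarters of the optimal profit.

## 5 Conclusion

Under Assumption 1, the allocation formula of Bergemann and Wang holds for every prior, once the virtual value accounts for second-order and global incentive constraints. With multiplicative values and positive continuous densities, constant unit prices and ordered usage schedules hold under (R) and fail without it. What survives for all priors, when the log shock is log-concave, is a minimum spend followed by convex usage charges.

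We have not determined which pairs of types the minimizing flow links, or whether minimum spends still rise with the forecast when (R) fails. Both questions remain open, as does the extension to a spot-market outside option.

## References

Battaglini, M., and R. Lamba (2019): "Optimal Dynamic Contracting: The First-Order Approach and Beyond," *Theoretical Economics*, 14.

Bergemann, D., T. Heumann, and S. Morris (2023): "Cost Based Nonlinear Pricing," *ACM Conference on Economics and Computation*.

Bergemann, D., and M. C. Wang (2025): "Optimal Pricing of Cloud Services: Committed Spend under Demand Uncertainty," arXiv:2502.08022.

Cai, Y., N. R. Devanur, and S. M. Weinberg (2016): "A Duality-Based Unified Approach to Bayesian Mechanism Design," *STOC*; arXiv:1812.01577.

Carroll, G. (2017): "Robustness and Separation in Multidimensional Screening," *Econometrica*, 85.

Courrège, P. (1965): "Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum," *Séminaire Brelot–Choquet–Deny*, 10.

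Courty, P., and H. Li (2000): "Sequential Screening," *Review of Economic Studies*, 67.

Daskalakis, C., A. Deckelbaum, and C. Tzamos (2017): "Strong Duality for a Multiple-Good Monopolist," *Econometrica*, 85.

Grubb, M. D. (2009): "Selling to Overconfident Consumers," *American Economic Review*, 99.

Komlós, J. (1967): "A Generalization of a Problem of Steinhaus," *Acta Mathematica Academiae Scientiarum Hungaricae*, 18.

Krähmer, D., and R. Strausz (2017): "Sequential versus Static Screening: An Equivalence Result," *Games and Economic Behavior*, 106.

Li, H., and X. Shi (2025): "Stochastic Sequential Screening," University of Toronto Working Paper 793.

Madarász, K., and A. Prat (2017): "Sellers with Misspecified Models," *Review of Economic Studies*, 84.

Mirrokni, V., R. Paes Leme, P. Tang, and S. Zuo (2019): "Optimal Dynamic Auctions Are Virtual Welfare Maximizers," *AAAI*; arXiv:1812.02993.

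Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6.

Pavan, A., I. Segal, and J. Toikka (2014): "Dynamic Mechanism Design: A Myersonian Approach," *Econometrica*, 82.

Rochet, J.-C., and P. Choné (1998): "Ironing, Sweeping, and Multidimensional Screening," *Econometrica*, 66.

Yang, F. (2026): "Screening Frontiers," arXiv:2602.20087.

Zhong, W. (2026): "Bundling Complements," arXiv:2607.07982.
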